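\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{price}
\newcommand{\bmD}{\bm{\Delta}}
\newcommand{\bmI}{\bm{I}}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE\bf Stabilization over Two-Port Networks with Nonlinear Relays:\\ An Asymptotically Sharp Sum-of-Squares Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponentially unstable, stabilizable and detectable linear plant is controlled across a network of continuous-time two-port channels, whose transmission matrices carry nonlinear perturbations of gain at most $r_k$. The sensor, the actuator and the relays between them may run any deterministic algorithms with positive latency, and bandwidth is not limited. Let $\sigma_2$ be the least value of $\sum r_k^2$ along a path from the sensor to the actuator. Robust finite-gain stabilization is shown to be impossible if $\sigma_2>2+2\max r_k^2$. It is possible if $\sigma_2\le\sigma_0<2$ and $\max r_k$ is below a bound that depends only on $\sigma_0$. For small individual perturbations the threshold is therefore $2$, whatever the plant and the topology. Linear nodes, in contrast, need a path with $\sum r_k\le\pi$. As $r\to0$, the longest stabilizable cascade of identical channels has $(2+o(1))/r^2$ stages, against at most $\pi/r$ for linear designs.
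\end{abstract}

\section{Introduction}
When a feedback loop is closed through a communication network, its signals usually pass through several relays, and every hop adds distortion and interference. How many imperfect hops a loop can contain is thus a basic question about networked control systems (NCSs). We answer it for two-port channels with small norm-bounded nonlinear perturbations, when the relays may be designed along with the controller.

The two-port model of a bidirectional channel is due to Gu and Qiu \cite{GQ}. Each channel has a transmission matrix $\bmI+\bmD_k$ with $\|\bmD_k\|\le r_k$. Zhao, Khong and Qiu \cite{ZKQ} considered a linear time-invariant (LTI) plant and controller joined by a cascade of such channels with nonlinear $\bmD_k$. Extending the arcsine theorem of \cite{QD}, they obtained the necessary and sufficient robust stability condition
\begin{equation}\label{eq:arcsin}
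\sum_{k=1}^l\arcsin r_k<\arcsin b_{P,C},
\end{equation}
where $b_{P,C}\le1$ is the stability margin of the nominal loop. Uncertainty in the plant and controller is included in \cite{ZQG,ZKQ2}. In these works the relays pass their signals on unchanged, and \eqref{eq:arcsin} admits fewer than $\pi/(2r)$ channels of uncertainty $r$. They do not tell whether this is a limit of the channels or of the relays.

There are reasons to expect either answer. Against a single unstructured perturbation, nonlinear time-varying control is known in standard settings to be no more robust than LTI control \cite{KGP}. On the other hand, regenerative repeaters are the classical remedy for the accumulation of noise \cite{OPS}. A gain bound, however, does not bound the error in any one symbol. The perturbation may let many symbols through and then use the accumulated allowance to erase or forge others. Transmitting more energy only increases that allowance.

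Our contribution is to show that regeneration helps, that a limit remains, and that the limit is governed by the \emph{squares} of the uncertainty bounds. The plant is LTI, stabilizable, detectable and exponentially unstable. Its sensor and actuator are placed at different nodes of a finite network, and every node may run any deterministic algorithm with a positive latency, however small. Stabilization requires a sensor-to-actuator path with $\sum r_k^2\le2+2\max r_k^2$, and linear nodes require one with $\sum r_k\le\pi$ (Theorem~\ref{thm:conv}). Conversely, a path with $\sum r_k^2\le\sigma_0<2$ suffices when each $r_k$ is small enough in terms of $\sigma_0$ (Theorem~\ref{thm:ach}). In the round-trip layout of \cite{ZKQ}, with relays that cannot close the loop themselves, the corresponding threshold is $\sum r_k^2=1$ (Corollary~\ref{cor:round}). As in \cite{ZKQ}, time is continuous and bandwidth is unlimited. Our designs use this freedom, and we do not optimize their signaling rate or closed-loop gain.

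Networks of imperfect links have been studied under other assumptions. Stability conditions for given agents with uncertain links are derived in \cite{MC}. Mean-square stabilization over Gaussian relay networks is treated in \cite{ZOYS}. In \cite{HMS}, a nonlinear code outperforms a class of linear codes on one channel with norm-limited, message-independent noise and perfect feedback. Here the errors may depend on all the signals, their size scales with the transmitted energy, and the reverse direction of each channel is as uncertain as the forward one.

Several of our tools are borrowed. The impossibility proof connects copies of the system in a ring, following the covering arguments of distributed computing \cite{FLM}. It concatenates finite attacks, as in \cite{Sh}, and selects them with a potential in the spirit of approachability \cite{Bl}. The construction uses logarithmic quantization \cite{EM} and signaling from the actuator to the sensor through the plant \cite{SM}.

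Section~\ref{sec:pre} sets up the model. Section~\ref{sec:conv} gives the necessary conditions, and Section~\ref{sec:ach} gives the sufficient conditions and their consequences for long cascades. Section~\ref{sec:conc} concludes. Two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Plant and Two-Port Channels}
Signals are real, vector valued and defined on $[0,\infty)$. We write $\|f\|_t$ for the $\mathcal L_2$ norm on $[0,t]$, $\|f\|$ for that on $[0,\infty)$, and $\mathcal L_{2e}$ for the signals with $\|f\|_t<\infty$ for all $t$. The plant is
\[
\dot x=Ax+Bu+d,\qquad y=Cx+q,\qquad x(0)=0 .
\]
Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has an eigenvalue with positive real part.

The network is a finite connected graph. One node, the sensor, reads $y$. A different node, the actuator, produces $u$. Edge $k$ is a two-port channel between nodes $k^-$ and $k^+$. It carries finitely many real signals, at least one in each direction. The port signal $z_k^\pm$ stacks the signals of both directions as they appear at node $k^\pm$. As in \cite{ZKQ},
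\begin{equation}\label{eq:channel}
z_k^+=(\bmI+\bmD_k)z_k^-+e_k ,
\end{equation}
where $e_k$ is a disturbance. Given $r_k\in(0,1)$, the perturbation $\bmD_k$ is \emph{admissible} if it is causal and $\|\bmD_kf\|_t\le r_k\|f\|_t$ for all $f\in\mathcal L_{2e}$ and $t\ge0$. The transmission error is $n_k:=z_k^+-z_k^-$.

With minima taken over all paths from the sensor to the actuator, define
\[
\sigma_1:=\min\sum_{k\in\text{path}}r_k,\qquad
\sigma_2:=\min\sum_{k\in\text{path}}r_k^2 ,
\]
and let $\bar r:=\max_kr_k$.

\subsection{Robust Stabilization}
A \emph{design} assigns to every node an operator on $\mathcal L_{2e}$ from its incoming signals to its outgoing signals. We require only a latency $\tau>0$: the outputs on $[0,t+\tau]$ are determined by the inputs on $[0,t]$. The designer chooses $\tau$. The operators may be discontinuous and time varying, and may have unlimited memory. A design is \emph{linear} if all of them are linear.

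Because of the latency, any $d,q,n_k\in\mathcal L_{2e}$ determine all the other signals uniquely, one interval of length $\tau$ at a time. We call the result a \emph{trajectory}.

\begin{definition}
A design is robustly stabilizing if for all admissible $\{\bmD_k\}$ there is $\gamma<\infty$ such that every trajectory satisfying \eqref{eq:channel} with $d,q,e\in\mathcal L_2$ obeys
\[
\|(x,u,z^-)\|\le\gamma\|(d,q,e)\| .
\]
The NCS is robustly stabilizable if such a design exists.
\end{definition}

Our results do not hinge on well-posedness conventions. The stabilizing designs bound every solution, with one $\gamma$ for all admissible perturbations. The destabilizing perturbations are linear. Since $r_k<1$, a Neumann series then solves \eqref{eq:channel} causally for the received signals in terms of the sent ones, so the loop has a unique solution.

\section{A Limit for All Relays}\label{sec:conv}
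\begin{theorem}\label{thm:conv}
If the NCS is robustly stabilizable, then
\[
\sigma_2\le2+2\bar r^2 .
\]
If it is robustly stabilizable by a linear design, then $\sigma_1\le\pi$.
\end{theorem}

Neither bound depends on the plant, the signal dimensions or the number of parallel paths. The constant $2$ arises as follows. An attacker can erase the true signals on one channel and insert plausible false ones on a nearby channel. On average each operation costs the energy of one hop. Meanwhile the traffic along the path earns the attacker $\sum r_k^2$ times that energy.

For a trajectory, define the budget of channel $k$ and the total energy by
\begin{align*}
\beta_k(t)&:=r_k^2\|z_k^-\|_t^2-\|n_k\|_t^2,\\
W(t)&:=\|x\|_t^2+\textstyle\sum_k\|z_k^-\|_t^2 .
\end{align*}
The proof needs one lemma. It rests on a standard causal interpolation (cf.\ \cite{PKTKN}), which we include.

\begin{lemma}\label{lem:interp}
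Suppose that a trajectory has $d\in\mathcal L_2$, $q=0$, $\inf_t\beta_k(t)>-\infty$ for all $k$, and $W(\infty)=\infty$. Then it satisfies \eqref{eq:channel} with linear admissible $\bmD_k$ and $e\in\mathcal L_2$. Hence the design is not robustly stabilizing.
\end{lemma}
\begin{proof}
Drop the index $k$, and let $\beta\ge-S$. Let $e$ equal $n$ until $\|n\|_t^2$ reaches $S$, and zero afterwards. Then $n':=n-e$ satisfies
\[
Y(t):=r^{-2}\|n'\|_t^2\le Z(t):=\|z^-\|_t^2 .
\]
For scalar $f\in\mathcal L_2[0,Z(\infty))$, put $\bm Uf=(f\circ Z)z^-$ and $\bm Vf=(f\circ Y)n'/r$. By a change of variables, $\bm U$ is an isometry and $\bm V$ is a contraction. Let $\bmD=r\bm V\bm U^*$.

The restriction of $\bm U^*g$ to $[0,Z(t)]$ depends only on $g$ on $[0,t]$. The restriction of $\bm Vf$ to $[0,t]$ depends only on $f$ on $[0,Y(t)]$. Thus $\bmD$ is causal and extends to an admissible operator on $\mathcal L_{2e}$. Finally, $\bm U^*$ maps the truncation of $z^-$ at $t$ to the indicator of $[0,Z(t)]$, so $\bmD z^-=n'$.
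\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take a robustly stabilizing design and put $\rho=\bar r^2$. Suppose that (a) $\sigma_2>2+2\rho$, or (b) the design is linear and $\sigma_1>\pi$. Let, respectively,
\[
\kappa=\frac{\sigma_2-2-2\rho}{\sigma_2-\rho}
\quad\text{or}\quad
\kappa=\frac12\Big(1-\frac{\pi^2}{\sigma_1^2}\Big),
\]
and set $\epsilon=\frac12\kappa\min_kr_k^2\in(0,1)$. We build a trajectory as in Lemma~\ref{lem:interp} in episodes $m=1,2,\dots$, with $q=0$.

\emph{Step 1: a ring of copies.}
Continue the trajectory built so far with $n=0$ and $d=0$, and call this the \emph{quiet} continuation. It satisfies \eqref{eq:channel} with $\bmD_k=0$ and $e=n\in\mathcal L_2$, so its energy $W$ is finite. Choose $\nu>0$ with $e^{2\sqrt\nu+\nu}\le1+2^{-m}$. Follow the quiet continuation for at least one time unit, up to a time $t_0$ after which its remaining energy is at most $\nu$.

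Fix $d_*\in\mathcal L_2$, supported on $[0,1]$, whose open-loop state response grows exponentially. There is an integer $N=N_m\ge2$, with $N_m=O(\log(m+1))$, such that the response to $d_*/m$ has energy at least $1$ on $[0,N\tau]$.

Take $N$ copies of the plant and network, indexed modulo $N$, all with the given history up to $t_0$. After $t_0$, make all channels perfect and let plant $i$ be driven by the actuator of copy $i-1$. The sensor of copy $i$ still reads plant $i$. Apply the disturbance $d_*(t-t_0)/m$ to plant $1$ only. A tilde will denote the deviation of a signal from the quiet continuation.

By the latency and induction on $i$, we have $\tilde u^i=0$ until time $t_0+i\tau$ for $i=1,\dots,N$. So $\tilde x^1$ is the open-loop response until $t_0+N\tau$. Hence there is $t_1>t_0$ such that, with norms taken on $[t_0,t_1]$,
\begin{equation}\label{eq:stop}
\sum_i\|\tilde x^i\|^2+\sum_kE_k=\epsilon,\qquad E_k:=\sum_i\|\tilde z_k^i\|^2 .
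\end{equation}

From the ring we shall form a random continuation of the actual trajectory on $[t_0,t_1]$, with disturbance energy at most $\|d_*\|^2/m^2$. For it, the quantities
\[
b_k:=r_k^2\|\tilde z_k^-\|^2-\|n_k\|^2,\quad
w:=\|\tilde x\|^2+\textstyle\sum_k\|\tilde z_k^-\|^2
\]
will satisfy $|b_k|\le\epsilon$, $\|n_k\|^2\le\epsilon$, $w\le\epsilon$, and
\begin{equation}\label{eq:drift}
\Ex b_k\ge\frac{\kappa r_k^2E_k}{N},\quad
\Ex b_k^2\le\frac{2\epsilon E_k}{N},\quad
\Ex w\ge\frac{\kappa\epsilon}{N}.
\end{equation}

\emph{Step 2(a): splicing.}
Let $\dist(v)$ be the distance from the sensor to node $v$ when edge $k$ has length $r_k^2$. Choose a copy $i$ and a number $\alpha\in(0,\sigma_2-\rho)$ uniformly and independently. Let the plant follow plant $i$, and let node $v$ follow
\begin{itemize}
\item copy $i$, if $\dist(v)<\alpha$;
\item the quiet continuation, if $\alpha\le\dist(v)<\alpha+\rho$;
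\item copy $i-1$, if $\dist(v)\ge\alpha+\rho$.
\end{itemize}
Define $n_k$ as the resulting difference of port signals. Each node has both the inputs and the outputs of the run it follows. The sensor follows copy $i$ and the actuator follows copy $i-1$, as plant $i$ requires. So this is a trajectory.

No edge joins the first class to the third. Edge $k$ joins the first class to the second with probability at most $r_k^2/(\sigma_2-\rho)$, and then $n_k=\pm\tilde z_k^i$. The same bound holds for the second and third classes, and then $n_k=\pm\tilde z_k^{i-1}$. Otherwise $n_k=0$. Node $k^-$ is quiet with probability at most $\rho/(\sigma_2-\rho)$. Therefore
\[
\Ex b_k\ge\frac{r_k^2E_k}{N}\Big(1-\frac{\rho}{\sigma_2-\rho}-\frac{2}{\sigma_2-\rho}\Big)=\frac{\kappa r_k^2E_k}{N}.
\]
The bound on the probability of being quiet, with \eqref{eq:stop}, also gives $\Ex w\ge\kappa\epsilon/N$, and clearly $w\le\epsilon$. Both $|b_k|$ and $\|n_k\|^2$ are at most $\|\tilde z_k^i\|^2+\|\tilde z_k^{i-1}\|^2\le\epsilon$, which gives the remaining claims.

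\emph{Step 2(b): phase rotation.}
Now give edge $k$ the length $r_k$. Choose $\phi$ uniformly among the $N$ multiples of $2\pi/N$ in $(-\pi,\pi]$, and independently choose $\zeta$ uniformly in $\{1,\mathrm j\}$, where $\mathrm j^2=-1$. For each signal $f$ and node $v$, let
\[
\hat f=\frac1{\sqrt N}\sum_ie^{\mathrm ji\phi}\tilde f^i,\qquad
g_v=e^{\mathrm j\phi\min\{\dist(v)/\sigma_1,\,1\}} .
\]
Give the plant state and disturbance the deviations $\mathrm{Re}(\zeta\hat x)$ and $\mathrm{Re}(\zeta\hat d)$. Give each signal $f$ at node $v$ the deviation $\mathrm{Re}(\zeta g_v\hat f)$. The node equations hold by linearity. The plant equation holds because $\hat x$ is driven by $e^{\mathrm j\phi}\hat u$, while $g_v$ equals $1$ at the sensor and $e^{\mathrm j\phi}$ at the actuator.

We have $|g_{k^+}-g_{k^-}|\le\pi r_k/\sigma_1$, and the mean of $\|\mathrm{Re}(\zeta f)\|^2$ over $\zeta$ is $\|f\|^2/2$. Moreover, $|b_k|$ and $\|n_k\|^2$ are at most $\|\hat z_k\|^2$. Parseval's identity and \eqref{eq:stop} now yield all the claims.

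\emph{Step 3: selecting an outcome.}
We have $e^{-b}\le1-b+b^2$ for $|b|\le1$, and $e^{-w}\le1-w/2$ for $0\le w\le1$. So \eqref{eq:drift} and the choice of $\epsilon$ give
\[
\Ex e^{-b_k}\le1,\qquad \Ex e^{-w}\le1-\kappa\epsilon/(2N).
\]
The true increments of $\beta_k$ and $W$ on $[t_0,t_1]$ differ from $b_k$ and $w$ by at most $2\sqrt\nu+\nu$. Hence, for $\Psi:=e^{-W}+\sum_ke^{-\beta_k}$, some outcome satisfies
\begin{equation}\label{eq:pot}
\Psi(t_1)\le(1+2^{-m})\Psi(t_0)-\frac{\kappa\epsilon}{2N_m}e^{-W(t_0)} .
\end{equation}
Adopt this outcome and begin the next episode.

The resulting trajectory is defined on $[0,\infty)$ and has $d\in\mathcal L_2$. During the quiet periods the $\beta_k$ and $W$ do not decrease. By \eqref{eq:pot}, $\Psi$ is therefore bounded over the times $t_0,t_1$ of all episodes. A budget falls by at most $\epsilon$ within $[t_0,t_1]$, so each $\beta_k$ is bounded below. Summing \eqref{eq:pot} gives $\sum_me^{-W(\infty)}/N_m<\infty$. Since $\sum_m1/N_m=\infty$, we have $W(\infty)=\infty$. Lemma~\ref{lem:interp} now gives a contradiction.
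\end{proof}

\section{Networked Robust Stabilization with Regenerative Relays}\label{sec:ach}
\subsection{Robust Stabilizability Condition}
\begin{theorem}\label{thm:ach}
For each $\sigma_0\in(0,2)$ there is $r_0>0$, depending only on $\sigma_0$, such that the NCS is robustly stabilizable whenever some sensor-to-actuator path satisfies
\begin{equation}\label{eq:sharp}
\sum_{k\in\mathrm{path}}r_k^2\le\sigma_0,\qquad\max_{k\in\mathrm{path}}r_k\le r_0 .
\end{equation}
It is also robustly stabilizable whenever some such path satisfies
\begin{equation}\label{eq:explicit}
\sum_{k\in\mathrm{path}}\frac{r_k^2}{(1-r_k)^2}<\frac18 .
\end{equation}
In both cases one gain $\gamma$ serves for all admissible perturbations.
\end{theorem}

Condition \eqref{eq:sharp} matches Theorem~\ref{thm:conv} as $\bar r\to0$, although our $r_0$ is very small. Condition \eqref{eq:explicit} has a smaller constant but is explicit. For the proof we first transmit one bit, then a real vector with small relative error, and finally close the loop.

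\subsection{Protocols on a Path}
Number the nodes of the path $0,\dots,l$ from the sensor to the actuator. Hop $k$ joins nodes $k-1$ and $k$, and has a weight $\rho_k\in(0,1)$ that plays the role of $r_k^2$. We also use a \emph{return link} from node $l$ to node $0$. The plant itself will provide it.

A \emph{protocol} has a fixed finite schedule of slots. In each slot one node sends a real number over a hop, in either direction, or over the return link. The number is a function of that node's input and earlier receptions. It is received with an arbitrary additive error. For an execution, let
\begin{itemize}
\item $E$ be the sum of the squares of all numbers sent;
\item $J$ be the same sum over the hops only, with hop $k$ weighted by $\rho_k$;
\item $Q$ and $D$ be the sums of squared errors on the hops and on the return link, respectively.
\end{itemize}
Thus $J$ is what the perturbations earn, and $Q$ is what they spend.

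\begin{definition}\label{def:feasible}
The weights are feasible if there are $\theta\in(0,1)$, $c\in(0,\frac12)$ and $\gamma_0>0$ with the following property. For every integer $T\ge1$ there is a protocol, with an input bit $b$ at node $0$ and an output bit $\hat b$ at node $l$, in which the numbers sent are bounded independently of the errors, and:
\begin{itemize}
\item[(B1)] if $D<\frac14$, then $J\le\theta Q+\gamma_0b$;
\item[(B2)] if $D<\frac14$ and $\hat b\ne b$, then $Q\ge cT$;
\item[(B3)] if $b=0$, then only zeros are sent as long as all earlier receptions have magnitude below $c$, and $\hat b=0$ if all receptions do.
\end{itemize}
\end{definition}

Since $\gamma_0$ does not depend on $T$, corrupting a bit can be made to cost far more than its transmission earns.

\begin{proposition}\label{prop:simple}
Weights with $\sigma:=\sum\rho_k<1/8$ are feasible.
\end{proposition}
\begin{proof}
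Node $l$ keeps a bit $R$, initially $0$, of which node $0$ keeps a copy. In each of $T$ rounds, node $0$ sends $2b-1$ if its copy differs from $b$, and $0$ otherwise. Every node rounds what it receives to the nearest $v\in\{-1,0,1\}$. Nodes $1,\dots,l$ forward $v$, the last one over the return link. If $v\neq0$, nodes $l$ and $0$ set their bit to $(1+v)/2$. The output is the majority value of $R$ at the ends of the rounds, with ties broken arbitrarily.

Let $D<\frac14$, so that the copy is exact. Let $F$ be the number of rounds in which some hop delivers a wrong symbol. Then $F\le4Q$. Every other round ends with $R=b$, so $\hat b\ne b$ implies $Q\ge T/8$. A round contains a nonzero transmission only if it is one of these $F$ rounds or begins with $R\ne b$. There are at most $2F+b$ such rounds, so $J\le8\sigma Q+\sigma b$. Property (B3) holds with $c=1/8$.
\end{proof}

\begin{proposition}\label{prop:sharp}
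For each $\bar\sigma\in(0,2)$ there is $\rho_0>0$ such that all weights with $\sum\rho_k\le\bar\sigma$ and $\max\rho_k\le\rho_0$ are feasible.
\end{proposition}

This is the main step, and it is proved in Appendix~\ref{app:sharp}. The idea is to let tokens run several laps around the loop, with an energy that rises and then falls slowly. An attacker who inserts a token and later deletes it pays for two hops. If the token travels about one lap or less, it earns the attacker less than that. A token that travels farther meets its own trail and flips locks in the relays. Flipping a lock is priced so that such long trips are unprofitable too.

The relays do not know the scale of the signal to be sent. The next lemma, proved in Appendix~\ref{app:analog}, handles this by running the bit protocol at all scales at once. From here on, $\gamma_\epsilon$ denotes constants that may depend on $\epsilon$.

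\begin{lemma}\label{lem:analog}
For feasible weights there are $\theta_1<1$ and $\gamma_1$ such that, for every $\epsilon>0$, some protocol with input $\xi\in\mathbb R^{\dim u}$ at node $0$ and output $\hat\xi$ at node $l$ satisfies, in every execution,
\begin{align}
J&\le\theta_1Q+\gamma_1|\xi|^2+\gamma_\epsilon D,\label{eq:A1}\\
|\hat\xi-\xi|^2&\le\epsilon(|\xi|^2+Q)+\gamma_\epsilon D,\label{eq:A2}\\
E&\le\gamma_\epsilon(|\xi|^2+Q+D).\label{eq:A3}
\end{align}
\end{lemma}

\subsection{Closing the Loop}
\begin{proof}[Proof of Theorem~\ref{thm:ach}]
In both cases there are feasible weights with $\rho_k>r_k^2/(1-r_k)^2$. Under \eqref{eq:explicit} this follows from Proposition~\ref{prop:simple}. Under \eqref{eq:sharp}, apply Proposition~\ref{prop:sharp} with $\bar\sigma=1+\sigma_0/2$ and $\rho_k=r_k^2/(1-r_0)^3$, where $r_0$ is small enough.

Let $s_k$ stack the signals sent into channel $k$ from its two ends. Then $\|z_k^-\|_t\le\|s_k\|_t+\|n_k\|_t$, and \eqref{eq:channel} gives
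\begin{equation}\label{eq:noise}
(1-r_k)\|n_k\|_t\le r_k\|s_k\|_t+\|e_k\|_t .
\end{equation}
Put $\omega=\|(d,q,e)\|^2$. For a constant $\gamma_2$, it follows that
\begin{equation}\label{eq:sum}
\sum_{k=1}^l\|n_k\|_t^2\le\sum_{k=1}^l\rho_k\|s_k\|_t^2+\gamma_2\omega .
\end{equation}
Nothing is sent into channels off the path, and their outputs are ignored.

\emph{Controller.}
Fix a period $h$ for which the plant with a zero-order hold is stabilizable. All small $h$ qualify. In frame $i$, the interval $[ih,(i+1)h)$, the actuator applies a constant $u_i$. In the second half of the frame it adds pulses that have no effect on the state once they end. The sensor forms
\[
y_i=\int_0^{h/2}e^{A^Tt}C^Ty(ih+t)\,dt .
\]
Up to terms in $u_i$, $d$ and $q$, this is $x_i:=x(ih)$ multiplied by an observability Gramian. The kernel of the Gramian is the unobservable subspace, on which $A$ is stable. So the sampled plant is also detectable. The sensor runs a strictly proper stabilizing LTI controller for it, which computes a command $\xi_{i+1}$ from $y_0,\dots,y_i$. Set $u_0=\xi_0=0$. There is a constant $g$, independent of the protocol, such that for every $i_0$
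\begin{equation}\label{eq:lti}
\sum_{i\le i_0}(|\xi_i|^2+|x_i|^2)\le g\Big(\sum_{i\le i_0}|u_i-\xi_i|^2+\omega\Big).
\end{equation}

\emph{Slots.}
In the second half of frame $i$, run the protocol of Lemma~\ref{lem:analog} on $\xi_{i+1}$, and let $u_{i+1}$ be its output. Use slots of a small length $\tau$, each preceded and followed by an idle slot to provide the latency. A number is sent over a hop as that multiple of a unit-energy pulse, and is received by correlation. The squared error is at most the energy of $n_k$ in the slot.

\emph{Return link.}
The transfer function of the plant has an unstable pole, so it is nonzero. Hence some step response is nonzero and analytic, and its delayed versions are linearly independent on $[0,\tau]$. The input-output map on $[0,\tau]$ thus has infinite rank. It still has infinite rank on the inputs $\psi$ with $\int_0^\tau e^{A(\tau-t)}B\psi(t)\,dt=0$, since these have finite codimension.

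Choose such a $\psi$ whose output $y_\psi$ lies outside the finite-dimensional space of outputs caused by initial states and constant inputs. Choose $\varphi$ orthogonal to that space with $\langle\varphi,y_\psi\rangle=1$. The actuator sends a number by adding that multiple of $\psi$ to $u$, and the sensor correlates $y$ with $\varphi$. The error is a bounded linear functional of $d$ and $q$ on the slot.

\emph{Gain bound.}
Sum $J$, $Q$, $D$ and $E$ over the first $i_0$ frames, and let $\Xi=\sum_{i\le i_0}|\xi_i|^2$. Then $D\le\gamma_\epsilon\omega$, and $Q\le J+\gamma_2\omega$ by \eqref{eq:sum}. With \eqref{eq:A1}, this gives
\[
Q\le\gamma_3\Xi+\gamma_\epsilon\omega,\qquad\gamma_3:=\gamma_1/(1-\theta_1).
\]
By \eqref{eq:A2} and \eqref{eq:lti},
\[
\Xi\le g\epsilon(1+\gamma_3)\Xi+\gamma_\epsilon\omega .
\]
Neither $g$ nor $\gamma_3$ depends on $\epsilon$, so we may choose $g\epsilon(1+\gamma_3)<1$. Then $\Xi$, $Q$, $\sum|u_i|^2$, $\sum|x_i|^2$ and, by \eqref{eq:A3}, $E$ are at most a constant times $\omega$. The constant is independent of $i_0$ and of the perturbations. This bounds $\|u\|$ and $\|s_k\|$. The plant equation between samples then bounds $\|x\|$, and \eqref{eq:noise} bounds every $\|z_k^-\|$.
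\end{proof}

\subsection{Scalability of Cascades}
Theorems~\ref{thm:conv} and~\ref{thm:ach} immediately determine how long a cascade can be.

\begin{corollary}
Let $l^*(r)$ be the largest $l$ for which the NCS with $l$ cascaded channels of uncertainty $r$ between sensor and actuator is robustly stabilizable. Then
\[
\lim_{r\to0}r^2\,l^*(r)=2,
\]
whereas linear designs require $l\le\pi/r$.
\end{corollary}

For $r=0.01$, no linear design works beyond $314$ channels, \eqref{eq:explicit} covers $1225$ channels, and no design works beyond $20002$.

In the layout of \cite{ZKQ}, the plant is at station $0$ of a cascade of $l$ two-ports, and the controller is at station $l$. An unrestricted relay could then act as the controller and bypass the cascade. To exclude this, let each station other than $l$ consist of an outbound and an inbound processor with no direct connection. At station $0$, the outbound processor reads $y$ and the inbound processor produces $u$. The signals of each two-port form two groups, one for each kind of processor, and each group has at least one signal in each direction. The controller has access to both groups, and $\bmD_k$ may couple them. We call this the \emph{round-trip NCS}.

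\begin{corollary}\label{cor:round}
Robust stabilization of the round-trip NCS requires $\sum_{k=1}^lr_k^2\le1+\bar r^2$, and with a linear design it requires $\sum_{k=1}^lr_k\le\pi/2$. It is possible if $\sum_{k=1}^lr_k^2\le\sigma_0<1$ and $\bar r$ is below a positive bound depending only on $\sigma_0$.
\end{corollary}
\begin{proof}
The processors and the controller form a path of $2l$ hops in which each $r_k$ occurs twice. For necessity, restrict to block-diagonal $\bmD_k$ and apply Theorem~\ref{thm:conv}. For sufficiency, give both hops of a two-port the same weight. The proof of Theorem~\ref{thm:ach} uses the channel model only through \eqref{eq:noise} and \eqref{eq:sum}, which may be applied to the whole two-ports.
\end{proof}

\section{Conclusion}\label{sec:conc}
Along a cascade of two-port channels, uncertainty bounds add up under linear processing. Under the best deterministic processing their squares add up instead. For small individual bounds and unlimited bandwidth, stabilizability is decided by the sensor-to-actuator distance with edge lengths $r_k^2$. The critical distance is $2$, and routing along one shortest path approaches it. We have not determined the exact region for larger $r_k$, the best closed-loop gain, or the effect of bandwidth limits or of randomness hidden from the perturbations.

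\appendices
\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\subsection{Priced Symbols}
We first reduce additive errors to substitutions of whole symbols.

\begin{lemma}\label{lem:symbol}
Let $0<p\le H$, $\eta\in(0,1)$ and $L=64H/(\eta^2p)$. Take a finite alphabet with a blank of price $0$ and all other prices in $[p,H]$. There is an exchange over one hop, with bounded signals, in which a symbol $a$ is sent and a symbol $a'$ is obtained, such that the following hold. If $Q_0$ is the error energy of the exchange, the energy sent is at most $\pr(a)+LQ_0$, and
\[
a'\ne a\ \Longrightarrow\ Q_0\ge(1-\eta)\big(\pr(a)+\pr(a')\big).
\]
If $a$ is blank and all receptions are small enough, then only zeros are sent and $a'$ is blank.
\end{lemma}
\begin{proof}
Assign orthonormal vectors $v_a$ to the symbols, including the blank. Put $\epsilon_0=\eta\sqrt p/2$ and $\mu=\sqrt{2H}$. The sender transmits the codeword $\sqrt{\pr(a)}\,v_a$. If the result is within $\epsilon_0$ of a codeword, necessarily unique, the receiver adopts that symbol and replies $0$. Otherwise it replies $2\mu$. If the sender hears a reply of magnitude at least $\mu$, it transmits $2\mu v_a$, and otherwise zero. A receiver that replied $2\mu$ adopts the symbol with the largest coordinate in this last reception.

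Let $\Pi=\pr(a)+\pr(a')$ with $a'\neq a$. A wrong decision at the first stage needs an error of norm at least $\sqrt\Pi-\epsilon_0\ge(1-\eta/2)\sqrt\Pi$. A wrong decision at the last stage needs an error of norm at least $\mu$ in the reply or in the retransmission, and $\mu^2\ge\Pi$. The last two stages use energy at most $8\mu^2=L\epsilon_0^2$, and none unless $Q_0\ge\epsilon_0^2$. The final claim is clear.
\end{proof}

\subsection{Constants}
Let $\delta=(2-\bar\sigma)/3$. Choose $X_0\ge4$ so large that
\[
\theta_0:=e^{5/X_0}\max\{1-\delta/2,\ 1-e^{-2}\}<1,
\]
and put $\eta=(1-\theta_0)/4$. Write $S_k=\rho_1+\dots+\rho_k$ and $\sigma=S_l$. Let $N=\lceil2X_0/\sigma\rceil$ and $X=N\sigma/2\in[X_0,X_0+1]$. Define
\begin{align*}
P(t)&=\exp\big(-(t-X)^2/(2X)\big),&&t\in[0,2X],\\
K(t)&=(2X/\delta)\,e^{(8/\eta)(2X+2-t)},&&t\in[0,2X+2].
\end{align*}
Let $p=e^{-X/2}$ and $H=2K(0)$, and take $L$ from Lemma~\ref{lem:symbol}. Choose $\rho_0>0$ such that
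\[
\rho_0\le\min\Big\{\delta,\ \frac1{X_0},\ \frac\eta8,\ \frac{\eta p}{3H},\ \frac\eta L\Big\}
\]
for all $X\in[X_0,X_0+1]$. This choice depends only on $\bar\sigma$.

\subsection{The Protocol}
Every node has a binary \emph{data register}, of rank $0$, and binary \emph{locks} $(m,j)$, of rank $j$, for $m\in\{0,1\}$ and $1\le j\le N$. All these registers start at $0$.

There are $T$ rounds. A round consists of the phases $m=0,1$, a phase of the laps $j=1,\dots,N$, and a lap of the steps $k=1,\dots,l$. In step $k$, node $k-1$ may pass a token to node $k$. A token in phase $m$ and lap $j$ carries two assignments:
\begin{itemize}
\item set lock $(m,j)$ to $1$;
\item if $j\ge2$, set lock $(m,j-1)$ to $0$; if $j=1$, set the data register to $m$.
\end{itemize}
Node $0$ executes them when it sends a token. The other nodes execute them when they accept one.

After each lap, node $l$ sends $1$ or $0$ over the return link, according to whether it accepted a token, and node $0$ uses the threshold $\frac12$. We may assume $D<\frac14$ in the analysis. Then these reports are exact, and node $0$ can track the data register $R$ of node $l$.

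In the first step of a phase, node $0$ sends a token if and only if $m=b$ and $R\ne b$. In every later step, a token is sent if and only if one was accepted in the preceding step. Each step consists of three exchanges of Lemma~\ref{lem:symbol}, in which a blank is sent unless stated otherwise.
\begin{enumerate}
\item Node $k-1$ sends its token, if any, at the price $P((j-1)\sigma+S_k)$.
\item If node $k$ obtains a token that would change some of its registers, it sends back a \emph{notice} naming them. Each named register of rank $i$ adds $K(i\sigma+S_k)$ to the price.
\item If node $k-1$ obtains a notice without having sent a token, it sends a \emph{veto} at the price $H$.
\end{enumerate}
Node $k$ accepts if it obtains a token and no veto. The output $\hat b$ is the majority value of $R$ at the ends of the rounds. All nonblank prices lie in $[p,H]$. The signals are bounded, and (B3) holds with a small $c$ independent of $T$.

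\subsection{Costs}
The \emph{cost} of a step is the sum of $\pr(a)+\pr(a')$ over its exchanges with $a'\ne a$. A step of positive cost is \emph{corrupted}, and then costs at least $p$. Let $\mathcal C$ be the total cost. Let $J_0$ be the total price of the symbols sent, with hop $k$ weighted by $\rho_k$. By Lemma~\ref{lem:symbol},
\begin{equation}\label{eq:reduce}
\mathcal C\le Q/(1-\eta),\qquad J\le J_0+\eta Q .
\end{equation}
In an uncorrupted step there is no veto, and a token is accepted exactly when one is sent. So a round without a corrupted step ends with $R=b$. Hence $\hat b\ne b$ implies $\mathcal C\ge pT/2$, which gives (B2). It remains to prove (B1).

Call a step an \emph{insertion} if a token is accepted but none is sent, and a \emph{deletion} if one is sent but none is accepted. Either costs at least the price of that step's token, since it requires a substitution in the first exchange or a false veto.

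Call a register change \emph{forged} if it occurs in an insertion. Such a step also costs at least the price of its notice, because either the notice or the veto was turned into a blank. Let $F(i,k)$ count all changes of registers of rank $i$ at node $k$, and let $G(i,k)$ count the forged ones. With sums over $0\le i\le N$ and $1\le k\le l$, we have
\begin{equation}\label{eq:forged}
\sum_{i,k}K(i\sigma+S_k)\,G(i,k)\le\mathcal C .
\end{equation}

\subsection{Counting Register Changes}
We claim that
\begin{equation}\label{eq:V}
V:=\sum_{i,k}\rho_kK(i\sigma+S_k)F(i,k)\le\frac\eta2\,\mathcal C+\frac{\gamma_0}2\,b ,
\end{equation}
where $\gamma_0:=4\sum_{i,k}\rho_kK(i\sigma+S_k)$ is independent of $T$.

Fix a register and $k\ge1$. An unforged change at node $k$ restores agreement with node $k-1$, which has just executed the same assignment. The two nodes agree initially. Agreement can be lost only through a change at node $k-1$ or a forged change at node $k$. Thus
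\begin{equation}\label{eq:F1}
F(i,k)\le F(i,k-1)+2G(i,k).
\end{equation}

Now consider node $0$. Its data register changes at most $b$ times. For $1\le j<N$, its lock $(m,j+1)$ is set to $1$ exactly after node $l$ sets lock $(m,j)$ to $1$. The same holds for setting to $0$, except that a lock of rank $N$ is never set to $0$. Its lock $(1-b,1)$ never changes. Its lock $(b,1)$ is set to $1$ only while $R\ne b$, and to $0$ only while $R=b$. So $R$ changes between any two changes of that lock, and also before the first one if $b=0$. Therefore
\begin{gather*}
F(0,0)\le b,\qquad F(1,0)\le F(0,l)+b,\\
F(j+1,0)\le F(j,l)\quad(1\le j<N).
\end{gather*}
Together with \eqref{eq:F1}, this gives, in the lexicographic order,
\[
F(i,k)\le2b+2\sum_{(i',k')\le(i,k)}G(i',k').
\]
Since $K$ decays at the rate $8/\eta$, comparison with an integral yields
\[
\sum_{(i,k)\ge(i',k')}\!\!\rho_kK(i\sigma+S_k)\le\Big(\rho_0+\frac\eta8\Big)K(i'\sigma+S_{k'}).
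\]
As $\rho_0\le\eta/8$, the last two displays and \eqref{eq:forged} prove \eqref{eq:V}.

\subsection{Counting Tokens}
Identify step $k$ of lap $j$ with the interval of length $\rho_k$ whose right end is $(j-1)\sigma+S_k$. The steps of a phase then tile $[0,2X]$. A \emph{run} is a maximal sequence of consecutive steps of one phase in which a token is both sent and accepted. Every token sent in an uncorrupted step belongs to a run. The \emph{yield} of a run is the weighted price of its tokens.

Let a run cover $[\alpha,\beta]$. If $\alpha>0$, it is preceded by an insertion, of cost at least $P(\alpha)$. If $\beta<2X$, it is followed by a deletion, of cost at least $P(\beta')$, where $\beta'\le\beta+\rho_0$ is the right end of that step. If $\beta=2X$, set $\beta'=\beta$. No step is attached in this way to two runs. Since $|(\log P)'|\le1$, the yield is at most $e^{\rho_0}\int_\alpha^{\beta'}P$.

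\emph{Short runs.}
Suppose $\beta-\alpha\le\bar\sigma+\delta$, so that $\beta'-\alpha\le2-\delta$. Since $(\log P)''=-1/X$, the function $\log P$ exceeds its chord on $[\alpha,\beta']$ by at most $1/(2X)$. By convexity of the exponential,
\[
\int_\alpha^{\beta'}P\le e^{1/(2X)}\Big(1-\frac\delta2\Big)\big(P(\alpha)+P(\beta')\big).
\]
This handles a run with both an insertion and a deletion. If $\alpha=0$, there is a deletion, because $2X>2$. On $[0,2]$ we have $(\log P)'\ge1-2/X$, so $P(t)\le e^{4/X}e^{t-\beta'}P(\beta')$ for $0\le t\le\beta'$. Hence
\[
\int_0^{\beta'}P\le e^{4/X}(1-e^{-2})P(\beta').
\]
The case $\beta=2X$ is symmetric, with the insertion in place of the deletion. In each case the yield is at most $\theta_0$ times the cost of the attached steps. The short runs therefore yield at most $\theta_0\mathcal C$ in total.

\emph{Long runs.}
Suppose $\beta-\alpha>\bar\sigma+\delta$. In each step of the run after the first $l$, the accepting node resets the lock that it set one lap earlier. These steps have total weight greater than $\delta$, and $K\ge2X/\delta$. So the run contributes at least $2X$ to $V$. Its yield is at most $2X$, because $P\le1$. The long runs therefore yield at most $V$ in total.

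\emph{Total.}
The notices in uncorrupted steps have weighted price at most $V$. The symbols of a corrupted step have weighted price at most $3H\rho_0\le\eta p$, which is at most $\eta$ times its cost. By \eqref{eq:V},
\[
J_0\le\theta_0\mathcal C+2V+\eta\mathcal C\le(1-2\eta)\mathcal C+\gamma_0b .
\]
With \eqref{eq:reduce}, this gives (B1) for
\[
\theta=\frac{1-2\eta}{1-\eta}+\eta=1-\frac{\eta^2}{1-\eta}<1 .
\]
This proves Proposition~\ref{prop:sharp}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:analog}}\label{app:analog}
By sending the positive and negative parts of each coordinate separately, and halving $\epsilon$, we may assume that $\xi\ge0$ is a scalar. The parameters $\lambda>1$, $T$ and $M$ will be chosen in this order.

\emph{Construction.}
For $j\in\mathbb Z$, let $b_j=1$ if $\lambda^j\le\xi<\lambda^{j+1}$, and $b_j=0$ otherwise. Copy $j$ of the protocol in Definition~\ref{def:feasible} has input $b_j$. It divides its receptions by $\lambda^j$ and multiplies its transmissions by $\lambda^j$. The schedule consists of $M$ blocks. The copies with $j\equiv i\pmod M$ run simultaneously in block $i$, and their transmissions are added. The output is $\hat\xi=\sum_j\lambda^j\hat b_j$. By (B3) and induction over the slots, all copies with large $j$ send and output zeros. So all the series converge.

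\emph{The top copy of a block.}
A subscript $i$ restricts $E,J,Q,D$ to block $i$. Let $\xi_i=\xi$ if the block contains a nonzero bit, and $\xi_i=0$ otherwise. Call copy $j$ \emph{active} if $b_j=1$ or some reception in its block has magnitude at least $c\lambda^j$. Inactive copies send and output zeros, so blocks without an active copy can be ignored. Let $a_i=\lambda^j$ for the highest active copy in block $i$, its \emph{top} copy.

There is $\delta\le\gamma_T/(\lambda^M-1)$, with $\gamma_T$ independent of $M$, such that the copies below the top contribute a vector of norm at most $\delta a_i$ to the numbers sent, and their values of $\lambda^j$ sum to at most $\delta a_i$. Take $M$ so large that $\delta\le c/2$.

If the top copy has input $1$, then $a_i\le\xi_i$. Otherwise, consider the first reception of magnitude at least $ca_i$. The top copy sent zero in that slot, by (B3). So the error there is at least $(c-\delta)a_i\ge ca_i/2$. In both cases $a_i^2\le4c^{-2}(\xi_i^2+Q_i+D_i)$, and hence
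\begin{equation}\label{eq:a}
a^2:=\sum_ia_i^2\le4c^{-2}(\xi^2+Q+D).
\end{equation}
Boundedness of the bit protocol gives $E_i\le\gamma_\epsilon a_i^2$. This proves \eqref{eq:A3}.

\emph{Weighted energy.}
Call block $i$ \emph{good} if $D_i<a_i^2/16$. The other blocks have $J_i\le E_i\le16\gamma_\epsilon D_i$. In a good block, regard the lower copies as additional errors for the top copy. Its normalized errors on the return link have norm less than $\frac14+\delta<\frac12$. On the hops they have norm at most $\sqrt{Q_i}/a_i+\delta$. By (B1) and the triangle inequality,
\[
\sqrt{J_i}\le\sqrt{\theta Q_i+\gamma_0\xi_i^2}+2\delta a_i .
\]
Minkowski's inequality then gives
\[
\Big(\sum_{i\text{ good}}J_i\Big)^{1/2}\le\sqrt{\theta Q+\gamma_0\xi^2}+2\delta a .
\]
For small $\delta$, this and \eqref{eq:a} prove \eqref{eq:A1} with $\theta_1=(1+\theta)/2$ and $\gamma_1=\gamma_0+1$.

\emph{Error.}
Suppose that the top copy of block $i$ outputs the wrong bit. If the block is good, (B2) gives $cTa_i^2\le2Q_i+2\delta^2a_i^2$, so $a_i^2\le4Q/(cT)$. If it is not good, then $a_i^2\le16D$. These $a_i$ are distinct powers of $\lambda$, so their sum is at most $\lambda/(\lambda-1)$ times the largest. Adding the rounding error and the lower copies, we obtain
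\[
|\hat\xi-\xi|\le(\lambda-1)\xi+\frac\lambda{\lambda-1}\sqrt{\frac{4Q}{cT}+16D}+\delta\sqrt M\,a .
\]
For fixed $\lambda$ and $T$, we have $\delta\sqrt M\to0$ as $M\to\infty$. Take $\lambda$ close to $1$, then $T$ large, and then $M$ large. By \eqref{eq:a}, this yields \eqref{eq:A2}.\hfill$\square$

\end{document}
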